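# THE EXACT LEARNING CURVE OF BAYESIAN QUADRATIC NETWORKS WIDER THAN THEIR INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well does a Bayesian quadratic network predict when it has redundant neurons, about as many weights as samples, and a target that was not drawn from its prior? We answer this for Gaussian inputs in dimension $d\to\infty$, a Gaussian weight prior, width $m\ge d+1$ proportional to $d$, and sample size $n$ proportional to $d^2$. The labels need bounded tenth moments, a residual variance tending to $\sigma^2>0$, and a quadratic component whose spectrum is bounded below and converges. At every fixed positive temperature and prior scale, we prove that the posterior-mean risk, Gibbs risk and predictive log loss converge. Their limits are given by the unique solution of explicit scalar equations.

Three further limits, each taken after $d\to\infty$, describe the cost of width. For positive semidefinite teachers at matched temperature, abundant data recover the coefficient of singular learning theory. At fixed data ratio and temperature, growing width eventually forces a risk of at least the variance of the teacher's limiting spectrum, whatever the prior scale. For a unit-norm teacher with $r$ equal positive eigenvalues and $r/d\to0$, optimal weight decay leaves risk $\sigma^2m\sqrt{rd}/n$ at matched temperature, while a colder posterior attains $O(\sigma^2rd/n)$. Widths $m\le d$ are not covered.

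## 1 INTRODUCTION

A quadratic network with weights $W\in\mathbb R^{d\times m}$ depends on them only through the positive semidefinite (PSD) matrix $WW^\top$. Neurons beyond the $d$-th change only its prior. Anonymous (2026) computed the price of that change. For fixed dimensions, $m\ge d+1$, a rank-$r$ teacher and matched temperature, the posterior mean has expected risk

$$\frac{\sigma^2}{n}\Big\{\frac{d(d+1)}2+\frac{(m-d-1)(d-r)}2\Big\}+o(n^{-1}).\tag{1}$$

That paper shows that some weight decay lowers this risk, and it leaves the growing-dimension limit open.

**Why fixed dimension is not enough.** Equation (1) assumes that samples vastly outnumber weights. When the two counts are comparable, the empirical sensing operator is far from the identity and can have a large kernel. The prior scale and the whole teacher spectrum then affect the leading risk. This is the regime in which overparameterization matters most.

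**The learning curve and its consequences.** Theorem 3.1 solves this regime for widths $m\ge d+1$ proportional to $d$. Theorem 4.1 recovers the coefficient in (1) at the data-rich end of the curve. Theorem 4.2 describes the opposite end, where width overwhelms the data. Theorem 5.1 shows, for teachers of small relative rank, that optimal weight decay lowers the cost per neuron from $\sigma^2d/(2n)$ to $\sigma^2\sqrt{rd}/n$ and no further. Cooling the posterior then gains an unbounded factor, although the likelihood is correct. This is a provable instance of the cold posterior effect observed by Wenzel et al. (2020).

**Relation to earlier work.** Two special cases of the proportional regime have been solved. Maillard et al. (2024) predicted the Bayes-optimal error, and Xu et al. (2025) proved it when $m/d$ stays away from one, narrow widths included. There the teacher is drawn from the student's prior, so no neuron is redundant. Erba et al. (2025) treated regularized empirical risk minimization, the zero-temperature case, where width beyond $d$ has no effect.

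Between these cases, Martin et al. (2026) derived the stationary law of Langevin training by non-rigorous methods, for a Gaussian surrogate of the design. Girardin et al. (2026) study how width enters scaling laws. Rigorous results on mismatched posteriors include linear regression with a Gaussian prior (Barbier et al., 2021) and finite-rank denoising (Pourkamali & Macris, 2021; Niu et al., 2025). To our knowledge, Theorem 3.1 is the first proved learning curve for this network at positive temperature with a mismatched prior. It concerns the actual rank-one design.

Several ingredients have precedents. Equations (8) have the replica-symmetric form of Guo & Verdú (2005). The shrinkage function (5) has the form of the planar Kontsevich–Penner solution, which Chekhov & Makeenko (1992) obtained formally by the method of Brézin & Gross (1980); see also Langmann et al. (2004). We prove that it is the true limit here. Using log-concavity in cavity arguments goes back to Shcherbina & Tirozzi (2003), and the Hamilton–Jacobi viewpoint follows Mourrat (2021). Identity (9) is a matrix form of the Euler–Stein balance of Anonymous (2026).

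## 2 MODEL AND PREDICTION RISK

On symmetric $d\times d$ matrices, write $\tau=d^{-1}\operatorname{tr}$, $A\cdot B=\tau(AB)$ and $\|A\|^2=A\cdot A$. For $x\sim\mathcal N(0,I_d)$, put

$$X=\sqrt{d/2}\,(xx^\top-I),\qquad f_W(x)=X\cdot WW^\top .$$

Then $\mathbb E(X\cdot A)^2=\|A\|^2$. The data $(x_i,y_i)_{i\le n}$ are independent copies of a pair $(x,y)$. Define the teacher and the residual by

$$A_*=\mathbb E[yX],\qquad \epsilon=y-X\cdot A_* .$$

Since $\mathbb E[\epsilon X]=0$, the predictor $X\cdot A$ has test error $\mathbb E\epsilon^2+\|A-A_*\|^2$. Set $N=d^2/2$. We make two assumptions as $d\to\infty$.

**(A1)** $m\ge d+1$, $m/d\to\kappa\in[1,\infty)$, and $n/N\to\delta\in(0,\infty)$.

**(A2)** For a constant $L$, $\mathbb Ey^{10}\le L$ and $A_*\succeq-LI$. The spectral law of $A_*$ converges weakly to $\mu$, and $\mathbb E\epsilon^2\to\sigma^2>0$.

The residual may depend on $x$, so the target need not be quadratic. The teacher may have eigenvalues of order $\sqrt d$, as a finite-rank teacher of unit norm does.

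For fixed prior precision $\gamma>0$ and temperature $T>0$, the posterior is

$$\pi(dW)\propto\exp\Big\{-\frac{\gamma d}2\|W\|_F^2-\frac1{2T}\sum_{i\le n}(y_i-f_W(x_i))^2\Big\}\,dW.\tag{2}$$

Weight decay is included in $\gamma$. We call $T=\sigma^2$ the matched temperature. With $A=WW^\top$ and brackets for posterior expectation, define

$$R_d=\|\langle A\rangle-A_*\|^2,\qquad V_d=\big\langle\|A-\langle A\rangle\|^2\big\rangle .$$

The posterior-mean risk is $R_d$, and the Gibbs risk is $R_d+V_d$.

The prior $\Pi$ on $A$ has density proportional to $(\det A)^\alpha e^{-N\gamma\tau(A)}$ on $A\succ0$, where $\alpha=(m-d-1)/2$ (Muirhead, 1982). Under (A1) it is log-concave.

## 3 A SCALAR LAW FOR THE LEARNING CURVE

**A denoising problem on the cone.** For a symmetric matrix $Y$ and $t>0$, let $M(Y)$ be the mean of the law with density proportional to

$$(\det A)^\alpha\exp\{-N\|A-Y\|^2/(2t)\},\qquad A\succ0.\tag{3}$$

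Let $\kappa>1$, and let $\nu$ be a probability measure on $\mathbb R$ with finite first moment. Define $a\in\mathbb R$, $b>0$ and $S(\lambda)=\sqrt{(\lambda-a)^2+b}$ by

$$a=t\int\frac{\nu(d\lambda)}{S(\lambda)},\qquad b=2t\Big(2\kappa-1-\int\frac{\lambda-a}{S(\lambda)}\,\nu(d\lambda)\Big),\tag{4}$$

and put

$$\phi(\lambda)=\frac{\lambda+S(\lambda)}2+\frac t2\int\frac{S(\lambda)-S(\lambda')}{(\lambda-\lambda')\,S(\lambda')}\,\nu(d\lambda').\tag{5}$$

The difference quotient is a derivative when $\lambda=\lambda'$. We write $\mathsf W_j$ for Wasserstein distances.

**Proposition 3.1** (the cone denoiser). *Let $m/d\to\kappa>1$. Equations (4) have exactly one solution. If the spectral law of $Y$ tends to $\nu$ in $\mathsf W_1$, then $\|M(Y)-\phi(Y)\|\to0$.*

For $s,t>0$, take $\nu$ to be the free convolution of $\mu$ with a semicircle law of variance $s$, shifted by $-\gamma t$. Its Stieltjes transform solves $G(z)=\int(z+\gamma t-\lambda-sG(z))^{-1}\mu(d\lambda)$. Define

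$$\mathcal V(s,t)=\kappa t-\int\phi(\lambda)\,(\phi(\lambda)-\lambda)\,\nu(d\lambda),\tag{6}$$

$$\mathcal R(s,t)=\int(\phi(\lambda)-\lambda-\gamma t)^2\,\nu(d\lambda)+\frac{2s}t\mathcal V(s,t)-s.\tag{7}$$

At $\kappa=1$, define both functions as their limits when $\kappa\downarrow1$. Appendix B shows that these limits exist.

**Theorem 3.2** (the learning curve). *Assume (A1) and (A2), and fix $\gamma,T>0$. The equations*

$$\delta s=\sigma^2+\mathcal R(s,t),\qquad \delta t=T+\mathcal V(s,t)\tag{8}$$

*have exactly one solution in $(0,\infty)^2$. Put $R=\delta s-\sigma^2$ and $V=\delta t-T$.*

*(i) $R_d\to R$ and $V_d\to V$ in $L^1$.*

*(ii) For a fresh input $x$, the expected squared $\mathsf W_2$ distance between the posterior law of $f_W(x)$ and $\mathcal N(\langle f_W(x)\rangle,V)$ tends to zero.*

*(iii) For a fresh pair $(x,y)$, the predictive log loss satisfies*

$$-\mathbb E\log\Big\langle\frac{e^{-(y-f_W(x))^2/(2T)}}{\sqrt{2\pi T}}\Big\rangle\longrightarrow\frac12\log(2\pi\delta t)+\frac s{2t}.$$

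The true test error is $\delta s$, and the network's own predictive variance is $\delta t$. The ratio $s/t$ therefore measures its overconfidence.

**Mechanism and proof.** Integration by parts in $W$ gives a quadratic equation for $\phi$. When $\nu$ has $K$ atoms, its discriminant has $2K+2$ zeros. Sign changes force $K$ real double zeros, and the remaining pair is $a\pm i\sqrt b$. This gives (4) and (5) (Appendix B).

To reach the regression problem, we give the learner an auxiliary Gaussian observation of $A_*$ and exchange it gradually for samples. The auxiliary observation makes the posterior strongly log-concave, so its fluctuations at a fresh input are nearly Gaussian. The effect of one more sample then involves the mean residual only through its second moment. No central limit theorem is needed for the labels or the fitted mean. At the right exchange rate, both risks stay constant.

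The auxiliary observation must finally be removed, although the posterior (2) can have flat directions. Its vector of fitted values is still strongly log-concave, and hence stable under perturbations of small relative entropy per sample. Dividing out one likelihood factor turns this into stability at a fresh input (Appendix C).

**An independent check.** Take $\nu$ to be the point mass at zero, $t=1$ and $\kappa\downarrow1$. Then $a^2=1/3$, $b=8/3$ and $\phi(0)=4/(3\sqrt3)$. After rescaling by a factor of two, this is the mean of the zero-gap equilibrium measure in Anonymous (2026, Proposition M.2).

## 4 CALIBRATING THE COST OF WIDTH

From now on, $R$ is the limit in Theorem 3.2. Further limits are taken after $d\to\infty$, with all unmentioned parameters fixed. The proofs are in Appendix D.

They use the denoising problem with $Y=A_*+\sqrt sZ-uI$, where $u=\gamma t$ and $Z$ is a Gaussian symmetric matrix with $Z\cdot H\sim\mathcal N(0,\|H\|^2/N)$. Put $\bar B=M-A_*$, and let $\Sigma$ be the mean of $(A-M)^2$ under (3). Then

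$$\mathbb E\bar B^2+A_*\mathbb E\bar B+u\,\mathbb EM=\frac md\,tI+\Big(\frac st-1\Big)\mathbb E\Sigma.\tag{9}$$

**Theorem 4.1** (abundant data). *Let $T=\sigma^2$, and let $\mu$ be supported on $[0,\infty)$ with $\mu(\{0\})=1-\rho$. Then*

$$\lim_{\delta\to\infty}\delta R=\sigma^2\{1+(\kappa-1)(1-\rho)\}.$$

This agrees with (1) when $r/d\to\rho$. The positive spectrum need not be separated from zero.

**Theorem 4.2** (abundant width). *For fixed $\mu,\delta,T,\sigma$,*

$$\liminf_{\kappa\to\infty}\ \inf_{\gamma>0}R\ \ge\ \operatorname{Var}(\mu).$$

For a PSD teacher with bounded spectrum, $\operatorname{Var}(\mu)$ is the risk of the best multiple of the identity. A very wide network at fixed temperature thus does no better than a one-parameter model. This holds even when $\delta$ is large enough for least squares to be accurate.

## 5 BEYOND MATCHED TEMPERATURE: LOW-RANK TEACHERS

Let $\mu_\rho$ put mass $\rho$ at $\rho^{-1/2}$ and mass $1-\rho$ at zero. It describes a unit-norm teacher of rank $r\sim\rho d$.

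**Theorem 5.1** (optimal weight decay and cooling). *Fix $\kappa\ge1$ and $\delta,\sigma>0$, and take $\mu=\mu_\rho$. For every fixed $T>0$,*

$$\lim_{\rho\to0}\ \rho^{-1/2}\inf_{\gamma>0}R=\frac{2\kappa T}\delta .$$

*If instead $T=\sigma^2\rho$ and $\gamma=3\sigma\sqrt\delta/T$, then*

$$\limsup_{\rho\to0}\ \rho^{-1}R\le\frac{34\,\sigma^2}\delta .$$

In the original variables, the first risk is $Tm\sqrt{rd}/n$. The second is at most $17\sigma^2rd/n$, the usual minimax order for low-rank matrix estimation (Candès & Plan, 2011). For Gaussian label noise, the optimally tuned posterior with the correct likelihood is therefore worse than a cold one by a factor of order at least $m/\sqrt{rd}$.

**Why weight decay is not enough.** On the kernel of the teacher, (9) forces a mean prediction of about $\kappa t/u$. On its range, the shrinkage bias is about $u$. The two errors total $(\kappa t/u)^2+\rho u^2\ge2\kappa t\sqrt\rho$. Since $t\ge T/\delta$, this bound falls only if the temperature does.

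## 6 DISCUSSION AND LIMITATIONS

Theorem 3.2 gives the joint effect of width, data, prior scale, temperature and teacher spectrum in one system of scalar equations.

The proof needs log-concavity of the matrix prior, so it says nothing about $m\le d$. It also uses isotropic Gaussian inputs, fixed positive readouts, a squared-error likelihood and $\sigma>0$. We give no convergence rate and report no simulations. Sections 4 and 5 concern iterated limits, and the constant 34 is not optimized.

## REFERENCES

G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

Anonymous. The statistical cost of redundant width in Bayesian quadratic neural networks. Submitted to ICLR 2027, 2026.

J. Barbier, W.-K. Chen, D. Panchenko, M. Sáenz. Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936, 2021.

P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

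S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.

C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

E. Brézin, D. Gross. The external field problem in the large N limit of QCD. *Phys. Lett. B*, 1980.

E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

L. Chekhov, Yu. Makeenko. The multicritical Kontsevich–Penner model. arXiv:hep-th/9201033, 1992.

P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. *NeurIPS*, 2025.

J. Girardin, E. Troiani, Y. Xu, V. Erba, F. Krzakala, L. Zdeborová. How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242, 2026.

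D. Guo, S. Verdú. Randomly spread CDMA: Asymptotics via statistical physics. *IEEE Trans. Inf. Theory*, 2005.

R. Kueng, H. Rauhut, U. Terstiege. Low rank matrix recovery from rank one measurements. *Appl. Comput. Harmon. Anal.*, 2017.

E. Langmann, R. Szabo, K. Zarembo. Exact solution of quantum field theory on noncommutative phase spaces. *JHEP*, 2004.

M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maillard, E. Troiani, S. Martin, L. Zdeborová, F. Krzakala. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*, 2024.

S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.

J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue*, 2021.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

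P. Niu, Y. Liu, T. Fu, J. Fan, C. Deng, Z. Huang. The role of rank in mismatched low-rank symmetric matrix estimation. arXiv:2507.12019, 2025.

L. Pastur. On the spectrum of random matrices. *Theoret. Math. Phys.*, 1972.

F. Pourkamali, N. Macris. Mismatched estimation of rank-one symmetric matrices under Gaussian noise. arXiv:2107.08927, 2021.

M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.*, 2003.

F. Wenzel et al. How good is the Bayes posterior in deep neural networks really? *ICML*, 2020.

Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.

## A STANDARD TOOLS

**(T1)** Suppose a probability measure $\pi$ on a Euclidean space is $e^{-c|x|^2/2}$ times a log-concave measure, possibly supported on an affine subspace. Then (Bobkov & Ledoux, 2000)

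$$\operatorname{Var}_\pi g\le\frac{\langle|\nabla g|^2\rangle}c,\qquad \langle e^{h\cdot(x-\langle x\rangle)}\rangle\le e^{|h|^2/(2c)},\qquad \mathsf W_2^2(\pi',\pi)\le\frac2c\mathrm{KL}(\pi'\|\pi).$$

**(T2)** Linear images and weak limits of log-concave laws are log-concave. Under such a law, every norm satisfies $\langle\|x\|^4\rangle\le C\langle\|x\|\rangle^4$ with $C$ universal (Borell, 1974).

**(T3)** The matrix $Z$ of Section 4 satisfies $\|Z\|_{\rm op}\to2$ almost surely and in every $L^j$. The spectral law of $A_*+\sqrt sZ$ converges weakly, almost surely, to the free convolution of $\mu$ with the semicircle law of variance $s$ (Pastur, 1972; Anderson et al., 2010).

**(T4)** For each $1\le j<\infty$, the $L^j$ norm of $X\cdot H$ is comparable to $\|H\|$, by Gaussian hypercontractivity. In particular, (A2) bounds $\|A_*\|$ and $\mathbb E\epsilon^{10}$.

## B THE CONE DENOISER

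### B.1 Identities in finite dimension

Write $Y_+$ and $Y_-$ for the positive and negative parts of $Y$, so that $Y=Y_+-Y_-$. Put $e(Y)=M(Y)-Y_+$.

The covariance operator of (3) is $(t/N)DM$, so (T1) gives $0\preceq DM\preceq I$. In entries, $\operatorname{Var}A_{ij}\le t/d$ for $i\ne j$ and $\operatorname{Var}A_{ii}\le2t/d$. Hence $0\preceq\Sigma\preceq\frac{d+1}dtI$.

The map $M$ is equivariant under orthogonal conjugation. For $Y=\operatorname{diag}(\lambda_i)$, it follows that $M$ is diagonal, with $M_{ii}=M_{jj}$ whenever $\lambda_i=\lambda_j$. Differentiating along a rotation in the $(i,j)$ plane gives, for $\lambda_i\neq\lambda_j$,

$$\operatorname{Var}A_{ij}=\frac td\,\frac{M_{ii}-M_{jj}}{\lambda_i-\lambda_j}.\tag{10}$$

These difference quotients therefore lie in $[0,1]$.

The law (3) is the image of $\exp\{-\frac d{4t}\operatorname{tr}(WW^\top-Y)^2\}\,dW$. Integration by parts in $W$ gives $\langle(A-Y)A\rangle=\frac mdtI$, that is,

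$$M(M-Y)+\Sigma=\tfrac md\,tI.\tag{11}$$

Since $m\ge d+1$, we get $M(M-Y)\succeq0$. The matrices commute and $M\succ0$, so

$$e\succeq0,\qquad e\,(e+|Y|)=M(M-Y)\preceq\tfrac md\,tI.\tag{12}$$

**Lemma B.1** (continuity).

*(a) For diagonal $Y,Y'$, we have $\|e(Y)-e(Y')\|^2\le9\sqrt{mt/d}\;\tau|Y-Y'|$.*

*(b) Let $m'=m+\varepsilon d$ with $\varepsilon>0$ small. On any fixed ball $\|Y\|\le K$, the means at widths $m$ and $m'$ differ in norm by at most $C\sqrt{\varepsilon\log(1/\varepsilon)}$, uniformly in $d$.*

*Proof.* Suppose $\nabla g$ is 2-Lipschitz and $|g|\le\eta$ on a ball of radius $\sqrt\eta$. Taylor's formula then gives $\|\nabla g\|\le3\sqrt\eta$ at its center. We use this twice.

Let $\psi_m(Y)$ be $t/N$ times the logarithm of the integral of (3). Its gradient $M-Y$ is 1-Lipschitz, and is bounded on balls by (12).

(a) On diagonal matrices, $e$ is the gradient of $E(Y)=\psi_m(Y)-\|Y_-\|^2/2$. It is 1-Lipschitz, being a difference of two maps with Jacobians between $0$ and $I$. By (12), the function $g(H)=E(Y+H)-E(Y'+H)$ is bounded by $\sqrt{mt/d}\;\tau|Y-Y'|$. Apply the gradient bound at $H=0$.

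(b) The additional weight is $(\det A)^{\varepsilon d/2}\le e^{\varepsilon N\tau(A)}$. Thus (T1) gives $\psi_{m'}\le\psi_m+C\varepsilon$ on the ball of radius $K+1$. The substitution $A\mapsto A+\varepsilon I$ gives $\psi_{m'}(Y+\varepsilon I)\ge\psi_m(Y)+t\varepsilon\log\varepsilon$. Hence $|\psi_{m'}-\psi_m|\le C\varepsilon\log(1/\varepsilon)$ on that ball, and the gradient bound applies. □

### B.2 Proof of Proposition 3.1

**Uniqueness.** Equations (4) describe the critical points on $\mathbb R\times(0,\infty)$ of

$$\Phi(a,b)=\int S\,d\nu-\frac{ab}{2t}+(2\kappa-1)a.$$

This function is strictly convex in $a$ and strictly concave in $b$. Two critical points satisfy

$$\Phi(a,b)\le\Phi(a',b)\le\Phi(a',b')\le\Phi(a,b')\le\Phi(a,b),$$

so they coincide.

**Atomic spectra.** Let $\nu$ have atoms $c_1<\dots<c_K$ with weights $p_k$. Build a diagonal $Y$ as follows. With $J=\lfloor d^{1/4}\rfloor$, use $o(d)$ entries for the grid $\{j/J:|j|\le J^2\}$. Fill the other entries with the atoms, in proportions tending to $p_k$. The spectral law then tends to $\nu$ in $\mathsf W_1$.

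Interpolate the points $(\lambda_i,M_{ii})$ linearly. By (10) and (12), a subsequence of the interpolants converges locally uniformly to a nondecreasing 1-Lipschitz function $\phi$ on $\mathbb R$, with

$$\phi(\lambda)\ge\lambda_+,\qquad \phi(\lambda)(\phi(\lambda)-\lambda)\le\kappa t.\tag{13}$$

Apply (10) and (11) at grid entries tending to a point $\lambda\notin\{c_k\}$. This gives

$$\phi(\lambda)^2-\lambda\phi(\lambda)+t\sum_kp_k\frac{\phi(\lambda)-\phi(c_k)}{\lambda-c_k}=\kappa t.$$

Put $G(\lambda)=\sum_kp_k/(\lambda-c_k)$ and $U=2\phi-\lambda+tG$. Completing the square yields

$$U^2=D:=(\lambda-tG)^2+4\kappa t+4t\sum_k\frac{p_k\phi(c_k)}{\lambda-c_k}.$$

Thus $D\prod_k(\lambda-c_k)^2$ is a nonnegative monic polynomial of degree $2K+2$. At $+\infty$,

$$\sqrt D=\lambda+(2\kappa-1)t/\lambda+O(\lambda^{-2}).\tag{14}$$

Set $c_0=-\infty$. On each interval $(c_{k-1},c_k)$, the continuous function $U$ runs from $+\infty$ to $-\infty$, so it has a zero $z_k$. Real zeros of a nonnegative polynomial have even order. Therefore

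$$D=\{(\lambda-a)^2+b\}\,h^2,\qquad h=\prod_k\frac{\lambda-z_k}{\lambda-c_k},$$

for some real $a$ and some $b\ge0$.

If $b=0$, then $(\lambda-a)h$ is a rational square root of $D$ with residues $\pm tp_k$. By (14), these residues sum to $(2\kappa-1)t>t$, which is impossible. So $b>0$, and $U$ vanishes only at the $z_k$. It has the sign of $h$, whence $U=Sh$.

Comparing residues gives

$$h=1+t\sum_k\frac{p_k}{S(c_k)(\lambda-c_k)},$$

and solving $U=Sh$ for $\phi$ gives (5). At $+\infty$,

$$Sh=\lambda-a+t\int\frac{d\nu}S+\frac1\lambda\Big(\frac b2+t\int\frac{\lambda'-a}{S(\lambda')}\,\nu(d\lambda')\Big)+O(\lambda^{-2}).$$

Comparison with (14) gives (4). By uniqueness, the whole sequence converges. Since $e$ is bounded, $\|M(Y)-\phi(Y)\|\to0$ for these matrices.

**General spectra.** Take finitely supported $\nu_j\to\nu$ in $\mathsf W_1$. By (4), their solutions satisfy $4(\kappa-1)t\le b\le4\kappa t$ and $0<a\le t/\sqrt b$. On this range the integrands in (4) and (5) are bounded and continuous. The solutions therefore converge to a solution for $\nu$, and $\phi_j\to\phi$ pointwise. In particular, $\phi$ inherits (13).

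Now let $Y$ be as in the proposition, and let $Y'$ be the matrix built above for $\nu_j$. Take both diagonal and sorted, so that $\tau|Y-Y'|\to\mathsf W_1(\nu,\nu_j)$. The functions $\phi_j(\lambda)-\lambda_+$ are uniformly bounded and 1-Lipschitz. Lemma B.1(a) and the atomic case give

$$\limsup_d\|M(Y)-\phi(Y)\|\le C\,\mathsf W_1(\nu,\nu_j)^{1/2}+\|\phi_j-\phi\|_{L^2(\nu)}.$$

Let $j\to\infty$. □

### B.3 The denoising risks

Take $Y=A_*+\sqrt sZ-uI$ with $u=\gamma t$. Put $\mathcal R_d=\mathbb E\|M-A_*\|^2$ and $\mathcal V_d=\mathbb E\tau(\Sigma)$.

**Lemma B.2.** *For every $\kappa\ge1$ and $s,t>0$, we have $\mathcal R_d\to\mathcal R(s,t)$ and $\mathcal V_d\to\mathcal V(s,t)$.*

*Proof.* Gaussian integration by parts gives

$$\sqrt s\,\mathbb E[MZ]=\frac st\,\mathbb E\Sigma.\tag{15}$$

Write $M-A_*=(M-Y-uI)+\sqrt sZ$. Then (11) and (15) give

$$\mathcal V_d=\tfrac mdt-\mathbb E\,M\cdot(M-Y),\qquad \mathcal R_d=\mathbb E\|M-Y-uI\|^2+\tfrac{2s}t\mathcal V_d-\tfrac{d+1}ds.$$

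Suppose $\kappa>1$. Almost surely, the spectral law of $Y$ converges weakly to $\nu$ with bounded second moments, hence in $\mathsf W_1$. Proposition 3.1 lets us replace $M$ by $\phi(Y)$. The spectrum of $Y$ is bounded below, and by (13) the integrands of (6) and (7) are bounded and continuous on every half-line $[-C,\infty)$. The spectral averages therefore converge. Equation (12) and (T3) give uniform integrability.

For $\kappa=1$, compare with width $\lceil(1+\varepsilon)d\rceil$ using Lemma B.1(b). Let $d\to\infty$ and then $\varepsilon\to0$. This also proves that the limits defining $\mathcal R$ and $\mathcal V$ at $\kappa=1$ exist. □

Finally, $M(M-Y)=(A_*+\bar B)(\bar B+uI-\sqrt sZ)$. Taking expectations in (11) and using (15) proves (9). Equation (15), Cauchy–Schwarz and the bound on $\Sigma$ also give

$$0\le\mathcal V\le t\min\{1,\sqrt{\mathcal R/s}\}.\tag{16}$$

## C PROOF OF THEOREM 3.2

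Write $B=A-A_*$, and let $Z$ be independent of the data. For $k\ge0$ and $\xi=(\theta,\zeta)\in[0,\infty)^2$, define

$$\ell_k=\frac1{2TN}\sum_{i\le k}(X_i\cdot B-\epsilon_i)^2,\qquad \mathcal E=\ell_k+\frac\theta2\|B\|^2-\sqrt\zeta\,Z\cdot B.$$

The *system $(k,\xi)$* is the log-concave law proportional to $e^{-N\mathcal E}\,\Pi(dA)$. Brackets refer to it. Put

$$\bar B=\langle B\rangle,\qquad \dot B=B-\bar B,\qquad q=\langle\|B\|^2\rangle,\qquad v=\langle\|\dot B\|^2\rangle,$$

$$\widehat F_k(\xi)=\frac1N\log\int e^{-N\mathcal E}\,d\Pi,\qquad F_k=\mathbb E\widehat F_k.$$

The system $(n,0)$ is the posterior (2). The system $(0,(1/t,s/t^2))$ is the denoising problem of Appendix B.3.

### C.1 A moment bound

**Lemma C.1.** *Fix $c>0$. Suppose $\theta\le1/c$ and $\zeta\le\theta/c$, and that either $\theta\ge c$ or $k\ge cN$. Then $\mathbb E\langle\|B\|^4\rangle\le C(1+k/N)^2$, with $C$ independent of $d$, $k$ and $\xi$.*

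*Proof.* Let $\mathrm{KL}$ be the relative entropy of the system with respect to $\Pi$. The Gibbs variational principle gives

$$\langle\mathcal E\rangle+\frac{\mathrm{KL}}N\le\int\mathcal E\,d\Pi,\qquad \frac\gamma2\langle\tau(A)\rangle\le\frac{\mathrm{KL}}N+\frac md\log2.$$

The second bound uses $\int e^{N\gamma\tau(A)/2}d\Pi=2^{dm/2}$. Since $\sqrt\zeta\,Z\cdot B\le\theta\|B\|^2/4+\|Z\|^2/c$,

$$\Big\langle\ell_k+\frac\theta4\|B\|^2+\frac\gamma2\tau(A)\Big\rangle\le\Xi:=\int\mathcal E\,d\Pi+\frac{\|Z\|^2}c+\frac md\log2.\tag{17}$$

All prior moments of $\|B\|$ are bounded, so (T4) gives $\|\Xi\|_{L^5}\le C(1+k/N)$. Together with (T2), this settles the case $\theta\ge c$.

For $k\ge cN$ we use a standard lower bound for rank-one measurements (compare Kueng et al., 2017). Let

$$\Delta=\sup_{\tau|H|\le1}\Big|\frac1k\sum_{i\le k}|X_i\cdot H|-\mathbb E|X\cdot H|\Big|.$$

By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the $L^j$ norm of $\Delta$ is at most a constant times that of $\|k^{-1}\sum_i\pm X_i\|_{\rm op}$, with independent random signs. A net on the sphere and Bernstein's inequality bound the $L^j$ norm of $\|\sum_i\pm(x_ix_i^\top-I)\|_{\rm op}$ by $C_j(\sqrt{kd}+d)$. Hence $\|\Delta\|_{L^j}\le C_j\sqrt{N/k}$.

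By (T4), $\|B\|\le C\{k^{-1}\sum_i|X_i\cdot B|+\Delta\,\tau|B|\}$. Also $\tau|B|\le\tau(A)+\|A_*\|$. So (17) gives

$$\langle\|B\|\rangle\le C\Big\{\sqrt{\Xi N/k}+\frac1k\sum_{i\le k}|\epsilon_i|+\Delta(1+\Xi)\Big\}.$$

By Hölder's inequality, the right side has $L^4$ norm at most $C\sqrt{k/N}$. Apply (T2). □

### C.2 Adding one sample

For $V>-T$, define

$$\mathcal H(-Q/2,\,V/2)=-\frac12\log\Big(1+\frac VT\Big)-\frac{\sigma^2+Q-V}{2(T+V)}.$$

**Lemma C.2.** *The following hold uniformly for $\xi$ in a compact subset of $(0,\infty)^2$ and for bounded $k/N$.*

*(a) $\nabla F_k=(-\mathbb Eq/2,\ \mathbb Ev/2)$, and the first two derivatives of $F_k$ are bounded.*

*(b) $\mathbb E|q-\mathbb Eq|+\mathbb E|v-\mathbb Ev|\to0$.*

*(c) For a fresh $X$ and real $\omega$, $\ \mathbb E_X|\langle e^{i\omega X\cdot\dot B}\rangle-e^{-\omega^2v/2}|^2\le C(1+|\omega|^3)d^{-1/2}$.*

*(d) $N(F_{k+1}-F_k)=\mathcal H(\nabla F_k)+o(1)$.*

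*Proof.* Tool (T1) applies with constant $N\theta$. In particular, $\operatorname{Cov}B\preceq(N\theta)^{-1}I$ and $v\le C$.

(a) In the variables $(\theta,\sqrt\zeta)$, the function $\widehat F_k$ is convex with gradient $(-q/2,\,Z\cdot\bar B)$. Its Hessian is $N$ times the covariance of $(-\|B\|^2/2,\,Z\cdot B)$, so (T1) bounds it by $(q+\|Z\|^2)/\theta$. Gaussian integration by parts gives $\mathbb E\,Z\cdot\bar B=\sqrt\zeta\,\mathbb Ev$. Now use Lemma C.1.

(b) Adding a sample changes $N\widehat F_k$ by $\log\langle w\rangle$, where $w=e^{-(X\cdot B-\epsilon)^2/(2T)}$. Jensen's inequality gives

$$0\le-\log\langle w\rangle\le\langle(X\cdot B-\epsilon)^2\rangle/(2T),\tag{18}$$

which is bounded in $L^2$ by Lemma C.1. The Efron–Stein inequality for the samples and the Gaussian Poincaré inequality for $Z$ give $\operatorname{Var}\widehat F_k\le C/N$.

By convexity, each partial derivative of $\widehat F_k$ lies between its left and right difference quotients. Take step $N^{-1/4}$ and use (a). It follows that $q$ and $Z\cdot\bar B$ are within $O(N^{-1/4})$ of their means in $L^1$.

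For a standard Gaussian vector $g$ and a Lipschitz vector field $\Psi$, one has $\mathbb E(g\cdot\Psi-\operatorname{div}\Psi)^2=\mathbb E|\Psi|^2+\mathbb E\operatorname{Tr}[(D\Psi)^2]$ (Bellec & Zhang, 2021). Take $g=\sqrt NZ$ and $\Psi=\bar B$, so that $D\Psi=\sqrt{N\zeta}\operatorname{Cov}B$. We obtain $\mathbb E(Z\cdot\bar B-\sqrt\zeta\,v)^2\le C/N$. Hence $v$ concentrates too.

(c) We follow the two-replica argument of Diaconis & Freedman (1984). Diagonalizing $H$ writes $X\cdot H$ as a sum of independent terms. Lindeberg replacement then gives

$$|\mathbb Ee^{iX\cdot H}-e^{-\|H\|^2/2}|\le C\|H\|_{\rm op}^3/\sqrt d.$$

By (T1), the quadratic form of $\dot B$ at any unit vector is sub-Gaussian with variance parameter $2/(d\theta)$. A net argument gives $\langle\|\dot B\|_{\rm op}^3\rangle\le C$. For independent replicas $\dot B^1,\dot B^2$, (T1) also gives

$$\langle(\|\dot B\|^2-v)^2\rangle+\langle(\dot B^1\cdot\dot B^2)^2\rangle\le C/N.$$

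Expand the square in (c), and apply these bounds with $H=\omega(\dot B^1-\dot B^2)$ and $H=\omega\dot B$.

(d) Let $\hat r=X\cdot\bar B-\epsilon$. With $g$ a standard normal variable, $w=\mathbb E_g\,e^{ig(X\cdot\dot B+\hat r)/\sqrt T}$. Part (c) therefore gives $\mathbb E|\langle w\rangle-w_0|\to0$, where

$$w_0=(1+v/T)^{-1/2}e^{-\hat r^2/(2(T+v))}.$$

Both $\log\langle w\rangle$ and $\log w_0$ are bounded in $L^2$. Their difference thus tends to zero in probability, and then in $L^1$. Since $\mathbb E[\epsilon X]=0$, the mean of $\hat r^2$ over the fresh sample is exactly $\mathbb E\epsilon^2+q-v$. Part (b) completes the proof. □

### C.3 Exchanging the auxiliary observation for samples

Let $(s,t)$ be any solution of (8), with associated values $R,V$. Existence is proved in Appendix C.5. Put

$$\mathbf p=\Big(-\frac{R+V}2,\ \frac V2\Big),\qquad \xi_k=\Big(\delta-\frac kN\Big)\nabla\mathcal H(\mathbf p).$$

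Direct differentiation gives

$$\nabla\mathcal H(\mathbf p)=\Big(\frac1{T+V},\ \frac{\sigma^2+R}{(T+V)^2}\Big),\qquad\text{so}\qquad \xi_0=(1/t,\ s/t^2).$$

**Lemma C.3.** *For every $\eta\in(0,\delta)$, the errors $\varepsilon_k=|\nabla F_k(\xi_k)-\mathbf p|$ tend to zero uniformly over $k\le(\delta-\eta)N$.*

*Proof.* Lemma B.2 gives $\varepsilon_0\to0$. Choose $r_0>0$ so that the balls of radius $2r_0$ about these $\xi_k$ lie in a fixed compact subset of $(0,\infty)^2$. Let $\Lambda$ bound the Hessians of $F_k$ there. Enlarge it so that $\varepsilon_k\le2\Lambda r_0$.

For $|z|\le r_0$, Lemma C.2 gives

$$N\{F_{k+1}(\xi_{k+1}+z)-F_k(\xi_k+z)\}=\mathcal H(\mathbf p')-\nabla\mathcal H(\mathbf p)\cdot\mathbf p'+o(1),$$

where $\mathbf p'=\nabla F_k(\xi_k+z)$. As a function of $\mathbf p'$, the right side is stationary at $\mathbf p$. Hence $g_k(z)=F_k(\xi_k+z)-F_k(\xi_k)-\mathbf p\cdot z$ satisfies

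$$N|g_{k+1}(z)-g_k(z)|\le C(\varepsilon_k+\Lambda|z|)^2+o(1).\tag{19}$$

Suppose $\varepsilon_j\to0$, and consider the admissible indices in $[j,j+\beta N]$. Let $k$ maximize $\varepsilon_k$ among them, and take $z=(\nabla F_k(\xi_k)-\mathbf p)/(2\Lambda)$. Taylor's formula gives

$$g_k(z)\ge\frac{3\varepsilon_k^2}{8\Lambda},\qquad g_j(z)\le\frac{\varepsilon_k^2}{8\Lambda}+o(1).$$

Summing (19) yields $\varepsilon_k^2/(4\Lambda)\le\frac94C\beta\varepsilon_k^2+o(1)$. With $\beta=1/(18C\Lambda)$, this forces $\varepsilon_k\to0$. A bounded number of such blocks covers the whole range. □

By Lemma C.2(b), the system $(k,\xi_k)$ therefore satisfies $\|\bar B\|^2\to R$ and $v\to V$ in $L^1$.

### C.4 Removing the auxiliary observation

Fix $\eta<\delta/2$ and $k=\lfloor(\delta-\eta)N\rfloor$. Then $\xi_k=(\theta,\zeta)=O(\eta)$ and $\zeta/\theta=s/t$. Let $\pi_0$ be the system $(n,0)$, and let $\pi_1$ be the system $(k,\xi_k)$. Add the same independent sample, indexed by $0$, to both. Call the resulting laws $\tilde\pi_0$ and $\tilde\pi_1$. Lemma C.1 applies to all four laws, with constants independent of $\eta$.

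**Fitted values are close.** Up to an additive constant, $\log(d\tilde\pi_1/d\tilde\pi_0)$ equals

$$\mathcal D=\frac1{2T}\sum_{k<i\le n}(X_i\cdot B-\epsilon_i)^2+N\sqrt\zeta\,Z\cdot B-\frac{N\theta}2\|B\|^2.$$

The two relative entropies between these laws sum to $\int\mathcal D\,d\tilde\pi_1-\int\mathcal D\,d\tilde\pi_0$. The sum of squares is nonnegative, and its samples are independent of $\tilde\pi_1$. Thus, for large $d$,

$$\mathbb E\,\mathrm{KL}(\tilde\pi_1\|\tilde\pi_0)\le CN\sqrt\eta .$$

By (T2), the law of the vector $\mathbf b=(X_i\cdot B)_{0\le i\le k}$ under $\tilde\pi_0$ is $e^{-|\mathbf b|^2/(2T)}$ times a log-concave measure. By (T1) and data processing, its squared $\mathsf W_2$ distance from the law of $\mathbf b$ under $\tilde\pi_1$ has expectation at most $CN\sqrt\eta$.

That squared distance dominates the sum of the squared distances between coordinate marginals. Let $\tilde{\mathsf L}_j$ be the law of $X_0\cdot B$ under $\tilde\pi_j$. Exchangeability of samples $0,\dots,k$ gives

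$$\mathbb E\,\mathsf W_2^2(\tilde{\mathsf L}_0,\tilde{\mathsf L}_1)\le C\sqrt\eta.\tag{20}$$

**Fresh predictions are close.** Let $\mathsf L_j$ be the law of $X_0\cdot B$ under $\pi_j$. Then

$$\tilde{\mathsf L}_j(dz)\propto e^{-(z-\epsilon_0)^2/(2T)}\,\mathsf L_j(dz).$$

By (T2), the log-concave laws on $\mathbb R$ with second moment at most $K$ form a $\mathsf W_2$-compact set. On its product with $[-K,K]$, the map $(\mathsf L,\epsilon_0)\mapsto(\tilde{\mathsf L},\epsilon_0)$ is continuous and injective. Its inverse is therefore uniformly continuous.

The second moments of the $\mathsf L_j$ are bounded in $L^2$, by Lemma C.1 and (T4). So the event that either pair $(\mathsf L_j,\epsilon_0)$ leaves the compact set contributes $O(K^{-1/2})$ to $\mathbb E\,\mathsf W_2^2(\mathsf L_0,\mathsf L_1)$. Using (20), and letting $K\to\infty$ last, we obtain

$$\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \mathbb E\,\mathsf W_2^2(\mathsf L_0,\mathsf L_1)=0.\tag{21}$$

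Means and standard deviations are 1-Lipschitz in $\mathsf W_2$, and $X_0$ is isotropic and independent of both $\pi_j$. Averaging over $X_0$ shows that $\mathbb E\|\bar B_0-\bar B_1\|^2$ and $\mathbb E(\sqrt{v_0}-\sqrt{v_1})^2$ are each at most the expectation in (21). With Appendix C.3, this proves (i).

On the same compact sets, convergence of characteristic functions is equivalent to $\mathsf W_2$ convergence. Lemma C.2(c) therefore gives (ii) for $\pi_1$, and (21) transfers it to $\pi_0$. Finally, (ii) gives $\mathbb E|\langle w\rangle-w_0|\to0$ under $\pi_0$. The argument of Lemma C.2(d), with (18) and (i), proves (iii).

### C.5 Existence and uniqueness

Every solution of (8) gives the limits of $R_d$ and $V_d$, so there is at most one.

For existence, put $\Gamma=\delta^{-1}(\sigma^2+\mathcal R,\ T+\mathcal V)$. By Lemma B.2 and Lemma C.2(a) at $k=0$, this map is continuous on $(0,\infty)^2$. By (12) and (16), it is bounded on $(0,K]^2$ for every $K$. Its coordinates are bounded away from zero. Hence $\Gamma/\max\{1,|\Gamma|_\infty/K\}$ maps $[\varepsilon,K]^2$ into itself for small $\varepsilon$. Brouwer's theorem gives a fixed point $(s,t)$.

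If this point does not solve (8), then $\max(s,t)=K$, and it solves (8) with $\delta$ replaced by some $\delta'>\delta$. Apply part (i) and Lemma C.1 with sample ratio $\delta'$. They give

$$\delta'(s+t)\le\sigma^2+T+C(1+\delta'),$$

where $C$ does not depend on $\delta'\ge\delta$. This is impossible for large $K$. □

## D PROOFS FOR SECTIONS 4 AND 5

We work in the denoising problem of Appendix B.3, with $A_*$ diagonal and its entries given by quantiles of $\mu$. Bounds are computed on the event $\|Z\|_{\rm op}\le2+o(1)$, whose complement is negligible by (12) and (T3). We then let $d\to\infty$, along a subsequence where needed. Let $P$ project onto the range of $A_*$, and put $P^\perp=I-P$.

Set $s_0=\sigma^2/\delta$, $t_0=T/\delta$ and $\mathcal Q=[s_0,2s_0]\times[t_0,2t_0]$. If $\mathcal R=o(\sigma^2)$ and $\mathcal V=o(T)$ uniformly on $\mathcal Q$, then $\Gamma$ eventually maps $\mathcal Q$ into itself. By Brouwer's theorem and uniqueness, the solution of (8) then lies in $\mathcal Q$ and satisfies

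$$s/s_0\to1,\qquad t/t_0\to1.\tag{22}$$

### D.1 Proof of Theorem 4.1

Put $g=M-Y=e+Y_-$, so that $\bar B=g+\sqrt sZ-uI$. Since $A_*\succeq0$, equation (12) shows that $\|g\|_{\rm op}$ and $\|\bar B\|_{\rm op}$ are $O(\sqrt t)$ on $\mathcal Q$. Thus $\mathcal R$ and $\mathcal V$ are $O(1/\delta)$ there, and (22) holds. In particular $s/t\to1$.

Multiply (9) by $P^\perp$ and take traces. Since $P^\perp M=P^\perp\bar B$,

$$\mathbb E\tau(P^\perp\bar B^2)=(1-\rho)\kappa t+o(t).$$

Next, $A_*g=Mg-\bar Bg$ has operator norm $O(t)$ by (12). Splitting the teacher's positive spectrum at $\varepsilon$ gives

$$\mathbb E\tau(Pg^2)\le Ct^2/\varepsilon^2+Ct\,\mu((0,\varepsilon]).$$

As $\varepsilon$ is arbitrary, this is $o(t)$. Hence $\mathbb E\tau(P\bar B^2)=\rho s+o(t)$. Adding the two blocks gives $\delta R\to\sigma^2\{\rho+(1-\rho)\kappa\}$. □

### D.2 Proof of Theorem 4.2

It suffices to consider $\gamma$ for which $R\le\operatorname{Var}(\mu)$. Then $s$ and $\tau(\mathbb EM)$ are bounded independently of $\kappa$, and $t\ge t_0$. Equations (9) and (16) give

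$$\tau|u\,\mathbb EM-\kappa tI|\le Ct.$$

Taking traces shows that $u\ge c\kappa t$ for large $\kappa$. Therefore $\tau|\mathbb EM-(\kappa/\gamma)I|\le C/\kappa$.

Let $g$ be a bounded continuous function. Pair $A_*-\mathbb EM$ with the traceless matrix $g(A_*)-\tau(g(A_*))I$. Since $R\ge\|\mathbb EM-A_*\|^2$,

$$\sqrt{R\operatorname{Var}_\mu g}\ \ge\ \operatorname{Cov}_\mu(g(\lambda),\lambda)-C\|g\|_\infty/\kappa.$$

Let $\kappa\to\infty$, and then let $g$ tend to the identity function in $L^2(\mu)$. □

### D.3 Proof of Theorem 5.1

Here $A_*=\rho^{-1/2}P$.

**Upper bounds.** Suppose $2\sqrt s<u\le\rho^{-1/2}$. By Weyl's inequality, all but $r$ eigenvalues of $Y$ lie below $-(u-2\sqrt s)+o(1)$. So (12) gives

$$\|e\|^2\le\rho\kappa t+\frac{(\kappa t)^2}{(u-2\sqrt s)^2}.$$

The matrix $D=Y_+-(A_*-uI)_+$ has rank at most $2r$. Projection onto the PSD cone is firmly nonexpansive, so

$$\|D\|^2\le\sqrt s\,Z\cdot D\le2\sqrt{2s\rho}\,\|D\|.$$

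Since $\bar B=e-uP+D$ and $e\cdot P\ge0$, we obtain

$$\sqrt{\mathcal R}\le\Big\{\rho u^2+\rho\kappa t+\frac{(\kappa t)^2}{(u-2\sqrt s)^2}\Big\}^{1/2}+\sqrt{8s\rho}.\tag{23}$$

For fixed $T$, choose $\gamma t_0=(\kappa t_0)^{1/2}\rho^{-1/4}$. Then $\mathcal R=O(\sqrt\rho)$ on $\mathcal Q$, and (16) gives (22). Substitution in (23) yields $R\le(2+o(1))\kappa t_0\sqrt\rho$.

For the cold posterior, $t_0=\rho s_0$ and $\gamma t_0=3\sqrt{s_0}>2\sqrt{2s_0}$. Then $\mathcal R=O(\rho)$ on $\mathcal Q$, and (16) again gives (22). Hence $\limsup R/\rho\le(3+\sqrt8)^2s_0<34s_0$.

**Lower bound.** Fix $T$, and take any choices $\gamma=\gamma_\rho$ along which $R\to0$. By (8) and (16), we have $s\to s_0$, $V\to0$ and $t\to t_0$.

Orthogonal invariance gives $\mathbb EM=c_1P+c_0P^\perp$ for scalars $c_0,c_1\ge0$. Jensen's inequality gives

$$R\ge\rho(\rho^{-1/2}-c_1)^2+(1-\rho)c_0^2.\tag{24}$$

The $P^\perp$ block of (9) gives $uc_0\to\kappa t_0$. Since $c_0\to0$ by (24), it follows that $u\to\infty$.

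For a unit vector $z$ in the range of $P$,

$$\big|z^\top Y_+z-(\rho^{-1/2}-u)_+\big|\le\big|(Y-(\rho^{-1/2}-u)I)z\big|=\sqrt s\,|Zz|.$$

With (12), this shows that $\rho^{-1/2}-c_1=\min\{u,\rho^{-1/2}\}+O(1)$. Because $R\to0$, inequality (24) forces $u<\rho^{-1/2}$ eventually. Therefore

$$R\ge(1-o(1))\Big\{\rho u^2+\frac{(\kappa t_0)^2}{u^2}\Big\}\ge(2-o(1))\,\kappa t_0\sqrt\rho .$$

This matches the upper bound. □
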